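# The Price of Irreversible Candidate Cleaning in Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate cleaning shrinks the candidate sets of partially labeled data during training, and a deleted label never returns. This article determines what that restriction costs. Suppose that candidate sets have mean size $\kappa$ and that cleaning may lose the correct label with total probability $b\alpha$. In every epoch, we compare the cleaned sets with the smallest prediction sets of error level $\alpha$ available in that epoch. As $\alpha\to0$, the best worst-case size ratio tends to the root $c$ of $\kappa\,\mathbb P(W>b)=1$, where $W$ is the waiting time of an M/D/1 queue with load $1/c$. For fixed $b$ and $d=\lfloor b\rfloor+1$, this root grows as $(d-b)(\kappa/d!)^{1/d}$, which is $\sqrt{\kappa/2}$ at $b=1$.

The lower bound holds whenever the correct label is a priori uniform on its candidate set. It uses instance-dependent candidates and applies to cleaners that know the data distribution. An online rule attains the upper bound for every $\alpha$, provided that its input sets do not depend on its random choices. Under uniform candidate generation with $k$ classes, the worst-case ratio is $\Theta(k^{1/d})$ for every fixed $\alpha<1/d$.

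## 1 Introduction

Annotators often narrow a class label down to a few options without settling on one. Partial-label learning (PLL) trains classifiers from such candidate sets. Since incorrect candidates disturb training, several methods delete unlikely candidates as the classifier improves.

Fuchs and Kalinke (2025) base these deletions on conformal prediction. After a warm-up, their algorithm intersects each candidate set with a conformal set in every epoch. Their validity theorem concerns one conformal set, and they leave open whether that set has minimal size. The best possible strengthening of their result would be a cleaning method that is valid over the whole training run and nearly minimal in every epoch.

We show that no such method exists in general, even if exactly valid and exactly minimal sets are supplied in every epoch. A fresh conformal set recovers from earlier mistakes, whereas a cleaned set pays for all of them. Postponing deletions avoids this, but leaves the incorrect candidates in place while the classifier is being trained.

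Our **contributions** are the following.

- *Lower bound.* If the correct label is a priori uniform on its candidate set, we determine the worst-case trade-off between validity and size up to a factor $1-O(\alpha)$. It is given by Erlang's waiting-time formula (Theorem 4.1).
- *Example.* Under the uniform generation model used by Fuchs and Kalinke, two epochs suffice to force every cleaner that is valid at a fixed level $\alpha<1/2$ to exceed the minimal size by a factor $\Omega(\sqrt k)$ (Theorem 4.4).
- *Algorithm.* Pruning different instances in different epochs attains the upper bound when the conformal sets do not depend on the rule's random choices (Theorem 4.6). As $\alpha\to0$, rules of this form are also worst-case optimal for each prescribed learning curve, under the uniformity condition above (Theorem 4.8).

**Structure of the paper.** Section 2 defines the problem, Section 3 reviews earlier work, and Section 4 states our results. Appendix A contains the proofs, and Appendix B supplies the facts on waiting times that they use.

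## 2 Notations

A *candidate model* $\mathcal L$ is the law of a pair $(Y,S)$ with $Y\in S\subseteq[k]$ and $\mathbb P(|S|>1)>0$. Here, $Y$ is the correct label and $S$ the candidate set. We call $\mathcal L$ *balanced* if $Y$ given $S$ is uniform on $S$. Let $\gamma=\max(|S|-1)/\mathbb E(|S|-1)\ge1$, with the maximum taken over the support. Thus $\gamma=1$ when $|S|$ is constant.

Fix $\varepsilon\in(0,1]$. The *size* of a nonempty set $K$ and the mean initial size are
$$\|K\|=1+\frac{|K|-1}{\varepsilon},\qquad \kappa=\mathbb E\|S\|>1 .$$
The main case is $\varepsilon=1$, where size is cardinality. For small $\varepsilon$, ratios of sizes compare the numbers $|K|-1$ of surplus candidates, up to a tolerance $\varepsilon$.

A *run* with $R$ epochs is a joint law of finitely valued variables $(Y,S,Z_1,\dots,Z_R)$. The signal $Z_r$ is what epoch $r$ reveals about the instance, for example the current classifier's prediction. Let $\mathcal F_r=\sigma(S,Z_1,\dots,Z_r,\xi)$, where $\xi$ is independent randomness. For $\alpha\in(0,1)$, the *minimal size* in epoch $r$ is
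$$m_r=\min\big\{\mathbb E\|C\| : \emptyset\ne C\subseteq S,\ C\text{ is }\mathcal F_r\text{-measurable},\ \mathbb P(Y\notin C)\le\alpha\big\}.$$
This is a finite linear program, so the minimum is attained.

A *cleaner* is a sequence $S=K_0\supseteq K_1\supseteq\dots\supseteq K_R\ne\emptyset$ in which $K_r$ is $\mathcal F_r$-measurable. It may depend on the law of the entire run. Its *loss* is $\mathbb P(Y\notin K_R)$. For a budget $b>0$, the *price of irreversibility* is
$$\rho(\mathcal L,\alpha,b)=\sup_{\substack{\text{runs with}\\ (Y,S)\sim\mathcal L}}\ \ \inf_{\substack{\text{cleaners with}\\ \text{loss}\,\le\, b\alpha}}\ \ \max_{1\le r\le R}\frac{\mathbb E\|K_r\|}{m_r},$$
where the supremum allows any $R$. At $b=1$, the cleaner must meet the same error level as the benchmark. Throughout, $d=\lfloor b\rfloor+1$.

Finally, let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Put $H_n=U_1+\dots+U_n$, $H_0=0$, and $N(x)=\min\{n:H_n>x\}$. For $c>1$, let $G\in\{0,1,\dots\}$ be independent of these with $\mathbb P(G\ge n)=c^{-n}$, and set
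$$W=H_G,\qquad T_c(x)=\mathbb P(W>x)=\mathbb E\,c^{-N(x)} .$$
As $c$ increases over $(1,\infty)$, $T_c(b)$ decreases continuously and strictly from $1$ to $0$. Hence there is a unique $c^*=c^*(\kappa,b)>1$ with
$$\kappa\,T_{c^*}(b)=1. \tag{1}$$
The variable $W$ is the stationary waiting time of an M/D/1 queue with unit service time and load $1/c$. The formula of Erlang (1909), which our proofs do not need, makes (1) explicit:
$$T_c(b)=1-\Big(1-\frac1c\Big)\sum_{j=0}^{\lfloor b\rfloor}\frac{((j-b)/c)^j}{j!}\,e^{(b-j)/c}.$$

## 3 Existing Work

### 3.1 Partial-Label Learning

Feng et al. (2020) derive consistent PLL methods under *uniform generation*: given the features and $Y$, the set $S$ is uniform on the $2^{k-1}-1$ proper subsets of $[k]$ that contain $Y$. The analysis of Fuchs and Kalinke (2025) builds on this model. Xu et al. (2023) delete candidates during training by a margin rule, and He et al. (2024) delete them before training. Javanmardi et al. (2023) and Cauchois et al. (2024) calibrate a single conformal predictor from weakly labeled data.

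### 3.2 Set-Valued Predictions

Sadinle et al. (2019) characterize the smallest valid prediction sets. Our benchmark $m_r$ is their problem, restricted to nonempty subsets of $S$ and to the information of epoch $r$.

Nested prediction sets also occur in conformal cascades (Fisch et al., 2021), early-exit networks (Jazbec et al., 2024), and recursive selection (Yang et al., 2026). The closest work is that of Li et al. (2026). They construct nested sets that are valid simultaneously over all stages and no larger than their Bonferroni counterparts. We compare nested sets with the stronger benchmark of sets that are minimal at each stage separately. We know of no earlier sharp bound for this comparison.

## 4 Limits of Candidate Cleaning

Section 4.1 states the trade-off, Section 4.2 presents the hard runs, Section 4.3 gives the matching algorithm, and Section 4.4 relates the results to earlier methods.

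### 4.1 Validity versus Minimality

**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $b>0$. Every candidate model satisfies $\rho(\mathcal L,\alpha,b)\le c^*(\kappa,b)$. Every balanced candidate model also satisfies*
$$\rho(\mathcal L,\alpha,b)\ \ge\ \Big(1-7(\gamma+1)(b+1)\frac{\alpha}{\varepsilon}\Big)\,c^*(\kappa,b).$$
*Both bounds remain true if the maximum over epochs in the definition of $\rho$ is replaced by $\sum_r\mathbb E\|K_r\|\big/\sum_r m_r$.*

For balanced models, the price therefore converges to $c^*$ as $\alpha\to0$, and the limit depends on the model only through $\kappa$. By the last sentence of the theorem, the same price applies to the total number of candidates seen during training.

**Lemma 4.2.** *The root $c^*=c^*(\kappa,b)$ has the following properties.*

*(i) It holds that $(d-b)(\kappa/d!)^{1/d}\le c^*\le\kappa^{1/d}$. For fixed $b$ and $\kappa\to\infty$,*
$$c^*\sim(d-b)\,(\kappa/d!)^{1/d}.$$

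*(ii) If $\theta>0$ solves $e^\theta=1+c^*\theta$, then $(\ln\kappa)/\theta-1\le b\le(\ln\kappa)/\theta$.*

At $b=1$, equation (1) reads $(1-1/c)e^{1/c}=1-1/\kappa$. Its root is about $1.30$, $2.55$, and $7.40$ for $\kappa=2$, $10$, and $100$, and it grows as $\sqrt{\kappa/2}$. The exponent of $\kappa$ improves only when the permitted loss reaches the next integer multiple of $\alpha$. A constant ratio needs a loss of order $\alpha\ln\kappa$; for ratio $2$, the loss is about $0.80\,\alpha\ln\kappa$.

The price can also be large with only two candidates. Take a balanced model with $|S|=2$, $b=1$, and tolerance $\varepsilon=56\alpha\le1$. Then $\kappa=1+1/\varepsilon$ and $c^*/2\le\rho\le c^*$. Measured in surplus candidates, the price is $\Theta(\alpha^{-1/2})$.

### 4.2 Hard Runs

A *profile*, or learning curve, is a sequence $\kappa=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_R\ge1$. Write $a_i=\sigma_{i-1}-\sigma_i$. A *certificate* for the profile consists of numbers $w_r\ge0$ and $\nu_{ir}$, for $1\le i\le r\le R$, such that
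$$0\le\nu_{ir}\le a_iw_r,\qquad \sum_{(i,r):\,i\le t\le r}\nu_{ir}\le1\quad\text{for all }t\in[R]. \tag{2}$$
We put $\Pi=\sum_{i\le r}\nu_{ir}$ and $\Sigma=\sum_r w_r\sigma_r$.

A certificate describes a run in which the prediction sets shrink along the profile. With probability $\alpha\nu_{ir}$, the correct label drops out in epoch $i$ and looks like an incorrect candidate up to epoch $r$. By (2), it is missing with probability at most $\alpha$ in any one epoch. A cleaner, however, is exposed to the total probability $\alpha\Pi$.

**Lemma 4.3.** *Let $\mathcal L$ be balanced, and take a certificate with $\gamma\alpha\Pi<1$. There is a run with $(Y,S)\sim\mathcal L$ and $m_r\le\sigma_r+\alpha\Pi/\varepsilon$ for all $r$, on which every cleaner with loss at most $b\alpha$ satisfies*
$$\sum_r w_r\,\mathbb E\|K_r\|\ \ge\ (1-\gamma\alpha\Pi)(\Sigma+\Pi-b)-(\gamma+1)\frac{b\alpha}{\varepsilon}\,\Sigma .$$

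The signals in Lemma 4.3 reveal $S$, so candidate generation is instance-dependent. The next theorem gives the same exponent under uniform generation, with few epochs and without requiring $\alpha\to0$.

**Theorem 4.4.** *Let $\varepsilon=1$, and let $R>b$ be an integer with $R\alpha<1$. Put $\eta=1-b/R$, $L=\lceil\log_2(4/\eta)\rceil$, and $M=\lfloor(k/L)^{1/R}\rfloor$, and assume $M\ge2$. There is a run with $R$ epochs and uniform generation on which every cleaner with loss at most $b\alpha$ satisfies*
$$\max_r\frac{\mathbb E|K_r|}{m_r}\ \ge\ \frac{(1-R\alpha)\,\eta\,(M-1)}{2L}.$$

Take $R=d$ and combine this with $c^*\le k^{1/d}$. The worst-case ratio under uniform generation is then $\Theta(k^{1/d})$ for fixed $b$ and fixed $\alpha<1/d$. For $b=1$ and two epochs, the lower bound is $(1-2\alpha)(\lfloor\sqrt{k/3}\rfloor-1)/12$. We do not determine the leading constant under uniform generation.

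**Remark 4.5.** Both constructions can be realized by calibrated classifiers that improve over time. Encode $(Z_1,\dots,Z_R,Y)$ as a feature vector $X$, and let
$$f^r_y(X)=\mathbb P(Y=y\mid Z_1,\dots,Z_r).$$
Then $f^r$ minimizes the log-loss risk among classifiers that read the first $r$ features, so its risk is nonincreasing in $r$. The Bayes label of $X$ equals $Y$. Our bounds thus also apply to the Bayes label, which is the target of Fuchs and Kalinke (2025, Theorem 4.4).

Any rule that deletes candidates based on $S$ and $f^1(X),\dots,f^r(X)$, and keeps at least one, is a cleaner. The benchmark needs no more information than this. In both constructions, the law of $Y$ given $\mathcal F_r$ is $f^r(X)$ renormalized on $S$. Redrawing a minimal set from its conditional law given $(S,f^r(X))$ therefore preserves its mean size and error.

### 4.3 Proposed Algorithm

Suppose that epoch $r$ supplies a nonempty set $C_r\subseteq S$, such as the intersection of $S$ with a conformal set. *Pruning* in epoch $r$ means setting $K_r=K_{r-1}\cap C_r$, or keeping one element of $K_{r-1}$ if this intersection is empty. In either case, $\|K_r\|\le\|C_r\|$. A *clock* is a deterministic sequence $0=x_0\le x_1\le\dots\le x_R$.

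> **Algorithm 1: Staggered Cleaning** (for one instance)
>
> 1. Set $K_0=S$ and draw an offset $U$ uniformly from $(0,1)$.
> 2. For $r=1,\dots,R$: if $(x_{r-1},x_r]$ contains a point of $U+\mathbb Z$, prune. Otherwise, set $K_r=K_{r-1}$.

**Theorem 4.6.** *Assume that $\mathbb P(Y\notin C_r)\le\alpha$ and $\mathbb E\|C_r\|\le\sigma_r$ for all $r$, and that $U$ is independent of $(Y,S,C_1,\dots,C_R)$. Put $\sigma_0=\kappa$; the $\sigma_r$ need not be monotone.*

*(i) For any clock, Algorithm 1 has loss at most $x_R\alpha$, and*
$$\mathbb E\|K_r\|\le\sigma_r+\sum_{i=1}^r(\sigma_{i-1}-\sigma_i)\,(1-x_r+x_{i-1})_+ . \tag{3}$$

*(ii) With $c=c^*(\kappa,b)$ and the clock*
$$x_r=\min\{x\ge x_{r-1}:\ \kappa\,T_c(x)\le\sigma_r\}, \tag{4}$$
*the loss is at most $b\alpha$, and $\mathbb E\|K_r\|\le c\,\sigma_r$ for all $r$.*

With $\sigma_r=\mathbb E\|C_r\|$, the clock (4) needs only the mean sizes seen so far. It uses neither correct labels nor the number of epochs. If the probability space is a fixed dataset with the uniform distribution, these means are observed exactly. Each instance is pruned at most $\lceil b\rceil$ times.

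**Remark 4.7.** Independence of $U$ can fail when the classifier is retrained on the pruned instances. The exponent $1/d$ is still attainable in that case. Consider $n$ instances of mean initial size $\kappa$. Let the sets $C_r$ depend arbitrarily on the past, and assume that they miss at most $\alpha n$ correct labels in each epoch.

Prune all instances whenever their mean size exceeds $\kappa^{1/d}$ times that of $C_r$. This keeps the ratio at most $\kappa^{1/d}$. Each pruning divides the mean size by more than $\kappa^{1/d}$, and the mean size stays in $[1,\kappa]$. Hence there are at most $d-1$ prunings, which lose at most $\lfloor b\rfloor\alpha n$ correct labels.

Staggered cleaning is optimal beyond the worst learning curve. Given a profile $\sigma$ and target sizes $\tau_r\ge\sigma_r$, let $B(\sigma,\tau)$ be the least $x_R$ among clocks for which the right-hand side of (3) is at most $\tau_r$ for every $r$. By Theorem 4.6(i), loss $B(\sigma,\tau)\alpha$ suffices to meet the targets.

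**Theorem 4.8.** *Fix a balanced model, a profile $\sigma$, targets $\tau\ge\sigma$, and $0<b<B(\sigma,\tau)$. There is a $\Delta>0$ such that the following holds for all sufficiently small $\alpha$. On some run with $m_r\le\sigma_r+O(\alpha)$ for all $r$, every cleaner with loss at most $b\alpha$ has $\mathbb E\|K_r\|\ge\tau_r+\Delta$ for some $r$.*

### 4.4 Placement regarding Related Work

Pruning in every epoch with sets of level $\alpha$ has the union bound $R\alpha$ on its loss. Theorem 4.6 shows that loss $O(\alpha\ln\kappa)$ suffices for any fixed ratio above one, regardless of $R$.

The Bonferroni alternative, level $\alpha/R$ in each epoch, can have a ratio of order $\kappa$. Let $|S|=\kappa$, let one candidate have posterior $1-\alpha$ in the first epoch, and let the others share the rest equally. Then $m_1=1$, while a set of level $\alpha/R$ must retain a fraction $1-1/R$ of the others on average. Staggered cleaning has ratio at most $c^*\sim\sqrt{\kappa/2}$ at the same total loss.

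Our lower bounds are worst-case statements over runs. They cover every nested construction that uses only the information available at each stage, including those of Section 3.2. They do not predict the behavior of a particular optimizer on a particular dataset.

Several of our tools are standard. The offset $U$ is systematic sampling (Madow, 1949). Similar rounding, together with linear programming duality, is common in online algorithms (Buchbinder and Naor, 2009). Remark 4.7 is the doubling technique, whose randomized form appears in online bidding (Chrobak et al., 2008).

## A Proofs

The proofs follow the order of the statements. Theorem 4.1 uses Lemma 4.3, Theorem 4.6, and Appendix B, none of which depends on it.

### A.1 Proof of Theorem 4.1

For the upper bound, apply Theorem 4.6(ii) to minimal sets $C_r$, with $\sigma_r=m_r$. Summing over $r$ also bounds the ratio of totals.

For the lower bound, put $c=c^*(\kappa,b)$, $\delta=\alpha/\varepsilon$, and $\bar\Pi=6(b+1)$. We may assume $7(\gamma+1)(b+1)\delta<1$, as the claim is otherwise trivial.

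**Step 1: a certificate.** Take $W,W',\mathcal E,\zeta$ from Lemma B.2. For $R\ge2$ and $r\in[R]$, let
$$x_r=\frac{(r-1)b}{R-1},\qquad \sigma_r=\kappa\,T_c(x_r).$$
With $\sigma_0=\kappa$, this is a profile, since $\sigma_R=1$ by (1). Define
$$I=\min\{r\in[R]:x_r\ge W\},\qquad J=\max\{r\in[R]:x_r\le b-W'\},$$
where $\min\emptyset=\infty$ and $\max\emptyset=0$. Then $\sigma_r=\kappa\,\mathbb P(I>r)$ and $a_i=\kappa\,\mathbb P(I=i)$. For $1\le i\le r\le R$, set
$$w_r=\frac{\mathbb P(J=r)}{\kappa\zeta},\qquad \nu_{ir}=\frac{\mathbb P(\mathcal E,\ I=i,\ J=r)}{\zeta}.$$
Independence of $I$ and $J$ gives $\nu_{ir}\le a_iw_r$. By Lemma B.2(i),
$$\sum_{i\le t\le r}\nu_{ir}=\frac{\mathbb P(\mathcal E,\ W\le x_t\le b-W')}{\zeta}=1 .$$
Thus (2) holds.

**Step 2: its value.** We have
$$\Pi=\frac{\mathbb P(\mathcal E,\ I\le J)}{\zeta},\qquad \Sigma=\frac{\mathbb P(W'\le b,\ I>J)}{\zeta}.$$
Lemma B.2(iii) gives $\Pi\le\bar\Pi$, so $\gamma\alpha\Pi<1$.

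The event $I\le J$ says that a grid point satisfies $W\le x_r\le b-W'$. It fails if $W+W'>b$, and it holds for all large $R$ if $W+W'<b$. Equality has probability zero because $b>0$. Dominated convergence gives, as $R\to\infty$,
$$\Pi\to\frac{\mathbb P(\mathcal E)}{\zeta},\qquad \Sigma\to\frac{\mathbb P(W'\le b<W+W')}{\zeta}>0 .$$
By Lemma B.2(ii), $c_R:=(\Sigma+\Pi-b)/\Sigma$ converges to $c$.

**Step 3: the ratio.** On the run of Lemma 4.3, $m_r\le(1+\delta\bar\Pi)\sigma_r$. For large $R$, every cleaner with loss at most $b\alpha$ therefore satisfies
$$\max_r\frac{\mathbb E\|K_r\|}{m_r}\ \ge\ \frac{\sum_rw_r\mathbb E\|K_r\|}{\sum_rw_rm_r}\ \ge\ \frac{(1-\gamma\delta\bar\Pi)c_R-(\gamma+1)b\delta}{1+\delta\bar\Pi}. \tag{5}$$
Let $R\to\infty$. Using $c\ge1$ and $(1-u)/(1+v)\ge1-u-v$ for $u,v\ge0$, the limit of the right-hand side is at least
$$c\,\big(1-(\gamma+1)(\bar\Pi+b)\delta\big).$$
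Since $\bar\Pi+b\le7(b+1)$, the lower bound follows.

**Step 4: totals.** Fix $R$ and repeat epoch $r$ exactly $n_r=1+\lfloor Qw_r\rfloor$ times, without adding information. The minimal size stays $m_r$ throughout block $r$. A cleaner's last sets in the blocks form a cleaner $(K_r)$ for the original run with the same loss. Its earlier sets in each block are at least as large.

The ratio of totals is thus at least $\sum_rn_r\mathbb E\|K_r\|/\sum_rn_rm_r$. As $Q\to\infty$, this converges to the middle term of (5). The convergence is uniform over cleaners, since all mean sizes lie in $[1,\kappa]$. ∎

### A.2 Proof of Lemma 4.2

**Proof of (i).** Almost surely, $N(b)\ge d$. The symmetry $U_i\mapsto1-U_i$ and $0<d-b\le1$ give
$$p:=\mathbb P(N(b)=d)=\mathbb P(H_d<d-b)=\frac{(d-b)^d}{d!}.$$
With $c=c^*$, equation (1) yields
$$p\,c^{-d}\le\frac1\kappa\le\min\{c^{-d},\ p\,c^{-d}+c^{-d-1}\}.$$
This proves both bounds. The lower bound shows that $c\to\infty$ as $\kappa\to\infty$, and hence $c^d\sim p\kappa$.

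**Proof of (ii).** Since $\mathbb Ee^{\theta U_1}=c$, the process $c^{-n}e^{\theta H_n}$ is a martingale of mean one. It is bounded up to time $N(b)$, and $b<H_{N(b)}\le b+1$. Optional stopping gives
$$e^{\theta b}\,T_c(b)\le1\le e^{\theta(b+1)}\,T_c(b).$$
Substituting $T_c(b)=1/\kappa$ proves the claim. ∎

### A.3 Proof of Lemma 4.3

**Step 1: a reference chain.** Draw $S$ according to $\mathcal L$, and let $q=|S|-1$, so that $\mathbb Eq=\varepsilon(\kappa-1)$. Draw a uniform ordering $j_0,\dots,j_q$ of $S$ and an independent uniform $V\in(0,1)$. Put
$$\beta_r=\frac{\sigma_r-1}{\kappa-1},\qquad A_r=\{j_0,\dots,j_{\lfloor q\beta_r+V\rfloor}\},\qquad D_i=A_{i-1}\setminus A_i .$$
Then $S=A_0\supseteq\dots\supseteq A_R\neq\emptyset$. Let $\mathbb P_0$ be the law of the chain $\omega=(A_0,\dots,A_R)$. Expectations $\mathbb E_0$ also average over $\xi$. By construction,
$$\mathbb E_0\big[|A_r|\,\big|\,S\big]=1+q\beta_r,\qquad \mathbb E_0\|A_r\|=\sigma_r,\qquad \mathbb E_0\big[|D_i|\,\big|\,S\big]=\frac{q}{\mathbb Eq}\,\varepsilon a_i, \tag{6}$$
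and
$$|A_r|\le2+q\beta_r\le2+\gamma(\sigma_r-1)\le(\gamma+1)\sigma_r. \tag{7}$$

**Step 2: the run.** Let $\pi(S)=\alpha\Pi q/\mathbb Eq\le\gamma\alpha\Pi<1$. We define two kinds of outcomes.

- *Regular:* for each chain $\omega$ and each $j\in A_R$, the outcome with $Y=j$ has probability $\mathbb P_0(\omega)(1-\pi(S))/|A_R|$.
- *Type $(i,r)$,* for $i\le r$ with $a_i>0$: for each chain $\omega$ and each $j\in D_i$, the outcome with $Y=j$ has probability $\mathbb P_0(\omega)\,\alpha\nu_{ir}/(\varepsilon a_i)$.

Note that $a_i=0$ forces $\nu_{ir}=0$. By (6), the non-regular outcomes with $S=s$ have total mass $\mathbb P_0(S=s)\pi(s)$. The probabilities therefore sum to one, and $S$ keeps its law. Type $(i,r)$ has total probability $\alpha\nu_{ir}$. Given $S$, the construction is invariant under permutations of $S$. Thus $Y$ is uniform on $S$, and $(Y,S)\sim\mathcal L$.

Let $C_t=\{Y\}$ on outcomes of a type $(i,r)$ with $r<t$, and let $C_t=A_t$ otherwise. The signal is $Z_t=(S,C_t)$.

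**Step 3: the minimal sizes.** We have $Y\notin C_t$ exactly on the types with $i\le t\le r$. By (2), this has probability at most $\alpha$. Given $S$ and a regular outcome, $|C_t|$ has mean $1+q\beta_t$. On the other outcomes, $|C_t|\le2+q\beta_t$. Hence
$$m_t\le\mathbb E\|C_t\|\le\sigma_t+\alpha\Pi/\varepsilon .$$

**Step 4: labels kept outside the chain.** Fix a cleaner with loss at most $b\alpha$. Let $K_t^0$ be its output on the signals $(S,A_1),\dots,(S,A_t)$. This is a function of $(A_0,\dots,A_t,\xi)$. On regular outcomes, $K_t=K_t^0$ for all $t$. On type $(i,r)$, we have $K_R\subseteq K_r=K_r^0$. Therefore,
$$
\begin{aligned}
\alpha\Pi-b\alpha
&\overset{(a)}{\le}\sum_{i\le r}\mathbb P\big(\text{type }(i,r),\ Y\in K_r^0\big)\\
&\overset{(b)}{=}\sum_{i\le r:\ a_i>0}\frac{\alpha\nu_{ir}}{\varepsilon a_i}\,\mathbb E_0|K_r^0\cap D_i|
\ \overset{(c)}{\le}\ \frac\alpha\varepsilon\sum_rw_r\,\mathbb E_0|K_r^0\setminus A_r|.
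\end{aligned}\tag{8}
$$
Here, (a) is the loss constraint and (b) is the definition of the run. Step (c) uses (2) and the fact that $D_1,\dots,D_r$ partition $S\setminus A_r$.

**Step 5: labels deleted inside the chain.** Under $\mathbb P_0$, given $(A_0,\dots,A_r,\xi)$, a uniform element of $A_R$ is uniform on $A_r$ by symmetry. Counting only losses on regular outcomes, and then using (7), gives
$$b\alpha\ \ge\ (1-\gamma\alpha\Pi)\,\mathbb E_0\frac{|A_r\setminus K_r^0|}{|A_r|}\ \ge\ \frac{1-\gamma\alpha\Pi}{(\gamma+1)\sigma_r}\,\mathbb E_0|A_r\setminus K_r^0| . \tag{9}$$

**Step 6: combination.** Sizes are nonnegative, so restricting to regular outcomes gives
$$
\begin{aligned}
\mathbb E\|K_r\|&\ge(1-\gamma\alpha\Pi)\,\mathbb E_0\|K_r^0\|\\
&=(1-\gamma\alpha\Pi)\Big(\sigma_r+\frac{\mathbb E_0|K_r^0\setminus A_r|-\mathbb E_0|A_r\setminus K_r^0|}{\varepsilon}\Big).
\end{aligned}
$$
Multiply by $w_r$, sum over $r$, and apply (8) and (9). ∎

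### A.4 Proof of Theorem 4.4

**Step 1: the run.** Draw a uniformly random chain $[k]=A_0\supset A_1\supset\dots\supset A_R$ with $|A_r|=LM^{R-r}$ for $r\ge1$. Since $k\ge LM^R$, the sets $D_r=A_{r-1}\setminus A_r$ satisfy $|D_r|\ge(M-1)|A_r|$.

Independently, draw a type $\Theta$ with $\mathbb P(\Theta=r)=\alpha$ for $r\in[R]$ and $\mathbb P(\Theta=0)=1-R\alpha$. Draw $Y$ uniformly from $D_\Theta$ if $\Theta\ge1$, and uniformly from $A_R$ if $\Theta=0$. Then draw $S$ by uniform generation, independently of everything else given $Y$.

Let $Z_t=\{Y\}$ if $1\le\Theta<t$, and let $Z_t=A_t$ otherwise. Then $Y\notin Z_t$ exactly when $\Theta=t$. The set $S\cap Z_t$, replaced by one candidate if it is empty, shows that $m_t\le|A_t|$.

**Step 2: an epoch that retains the correct label.** A loss of at most $b\alpha$ implies
$$\sum_{r=1}^R\mathbb P(Y\notin K_r\mid\Theta=r)\le b .$$
Hence some $r$ has $\mathbb P(Y\in K_r\mid\Theta=r)\ge\eta$. Moreover,
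$$\mathbb P(S\cap A_R=\emptyset\mid\Theta=r)=\frac{2^{k-1-L}}{2^{k-1}-1}\le2^{1-L}\le\frac\eta2 .$$

**Step 3: its size.** Let $K_r^0(s)\subseteq s$ be the cleaner's output on candidate set $s$ and signals $A_1,\dots,A_r$. These are its signals under both $\Theta=r$ and $\Theta=0$. Put $p_0=1/(2^{k-1}-1)$, and let $\sum'$ range over the proper subsets $s$ of $[k]$ that meet $A_R$. With expectations over the chain and $\xi$, Step 2 gives
$$\frac\eta2\le\mathbb P(Y\in K_r,\ S\cap A_R\ne\emptyset\mid\Theta=r)=\mathbb E{\sum_s}'\,p_0\,\frac{|K_r^0(s)\cap D_r|}{|D_r|}.$$
Every such $s$ has $|s\cap A_R|\ge1$, so
$$\mathbb E\big[|K_r|\,\big|\,\Theta=0\big]=\mathbb E{\sum_s}'\,p_0\,\frac{|s\cap A_R|}{L}\,|K_r^0(s)|\ \ge\ \frac{\eta\,|D_r|}{2L}\ \ge\ \frac{\eta(M-1)}{2L}\,m_r .$$
Multiplying by $\mathbb P(\Theta=0)=1-R\alpha$ completes the proof. ∎

### A.5 Proof of Theorem 4.6

**Proof of (i).** The correct label can be deleted in epoch $r$ only if the algorithm prunes and $Y\notin C_r$. These events are independent, and the first has probability at most $x_r-x_{r-1}$. Summing over $r$ bounds the loss by $x_R\alpha$.

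Fix $r$. Let $\ell$ be the last pruning epoch up to $r$, with $\ell=0$ if there is none, and put $C_0=S$. Then $\|K_r\|\le\|C_\ell\|$. As $\ell$ is a function of $U$,
$$\mathbb E\|K_r\|\le\mathbb E\sigma_\ell=\sigma_r+\sum_{i=1}^r(\sigma_{i-1}-\sigma_i)\,\mathbb P(\ell<i).$$
The event $\ell<i$ says that $U+\mathbb Z$ misses $(x_{i-1},x_r]$. Its probability is $(1-x_r+x_{i-1})_+$, which proves (3).

**Proof of (ii).** The function $T_c$ is continuous on $[0,\infty)$ by Lemma B.1, and $\kappa T_c(b)=1\le\sigma_r$. By induction, (4) is well defined and $x_r\le b$. Part (i) then bounds the loss.

Let $V$ be the unique point of $U+\mathbb Z$ in $(x_r-1,x_r]$. It is uniform on this interval and almost surely differs from every $x_t$. If $V<0$, then $\ell=0$ and $\sigma_\ell=\kappa=\kappa T_c(V)$. Otherwise, $x_{\ell-1}<V<x_\ell$, and minimality in (4) gives $\sigma_\ell<\kappa T_c(V)$. By Lemma B.1,
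$$\mathbb E\|K_r\|\le\mathbb E\sigma_\ell\le\kappa\int_{x_r-1}^{x_r}T_c(v)\,dv=c\,\kappa\,T_c(x_r)\le c\,\sigma_r .\qquad∎$$

### A.6 Proof of Theorem 4.8

In terms of the increments $y_t=x_t-x_{t-1}$, the number $B=B(\sigma,\tau)$ is the value of the linear program
$$\min_{y,u\ge0}\ \sum_ty_t\quad\text{subject to}\quad u_{ir}+\sum_{t=i}^ry_t\ge1\ \ (i\le r),\qquad \sum_{i=1}^ra_iu_{ir}\le\tau_r-\sigma_r\ \ (r\in[R]).$$
It is feasible, with $y\equiv1$ and $u\equiv0$, and bounded below.

Give the two families of constraints multipliers $\nu_{ir}\ge0$ and $w_r\ge0$. The dual maximizes $\Pi-\sum_rw_r(\tau_r-\sigma_r)$ subject to (2). By strong duality, some certificate satisfies
$$\Sigma+\Pi-b=\sum_rw_r\tau_r+(B-b).$$
This certificate does not depend on $\alpha$, and $w\ne0$ because $B>0$.

For small $\alpha$, Lemma 4.3 gives a run with $m_r\le\sigma_r+O(\alpha)$ on which every cleaner with loss at most $b\alpha$ satisfies
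$$\sum_rw_r\big(\mathbb E\|K_r\|-\tau_r\big)\ge B-b-O(\alpha).$$
The claim follows with $\Delta=(B-b)/(2\sum_rw_r)$. ∎

## B Auxiliary Results

Fix $c>1$, and write $T=T_c$ and $h(x)=\mathbb P(x-1<W\le x)$.

**Lemma B.1.** *For $x\ge0$, it holds that $\int_{x-1}^xT(v)\,dv=c\,T(x)$. In particular, $T$ is continuous on $[0,\infty)$, and $W$ has density $h/c$ on $(0,\infty)$.*

*Proof.* The event $W>x$ requires $G\ge1$, which has probability $1/c$. Given $G\ge1$, the variable $W$ is the sum of $U_1$ and an independent copy of $W$. This proves the identity. It follows that $T$ is Lipschitz on $[0,\infty)$, with $-cT'(x)=T(x-1)-T(x)=h(x)$ almost everywhere. ∎

**Lemma B.2.** *Let $b>0$, let $W'$ be an independent copy of $W$, and define*
$$\mathcal E=\{b-1<W+W'\le b\},\qquad \zeta=\mathbb P(W=0)\,h(b).$$
*Then $\zeta>0$, and the following statements hold.*

*(i) $\mathbb P(\mathcal E,\ W\le x\le b-W')=\zeta$ for every $x\in[0,b]$.*

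*(ii) $\mathbb P(\mathcal E)-b\zeta=(c-1)\,\mathbb P(W'\le b<W+W')$.*

*(iii) $\mathbb P(\mathcal E)\le6(b+1)\,\zeta$.*

*Proof of (i).* On $\mathcal E$, the inequality $b-W'<x$ implies $W\le x$. The probability in question thus equals $\mathbb P(\mathcal E,\ W\le x)-\mathbb P(\mathcal E,\ W'>b-x)$. By Lemma B.1, this is
$$\mathbb P(W=0)h(b)+\frac1c\int_0^xh(v)h(b-v)\,dv-\frac1c\int_{b-x}^bh(v)h(b-v)\,dv .$$
The substitution $v\mapsto b-v$ shows that the integrals cancel.

*Proof of (ii).* Integrating (i) over $x\in[0,b]$ gives $b\zeta=\mathbb E[(b-W-W')\mathbf 1_{\mathcal E}]$. Hence
$$\mathbb P(\mathcal E)-b\zeta=\mathbb E\big[(W+W'-b+1)\mathbf 1_{\mathcal E}\big].$$
Condition on $y=b-W'$. For $y<0$, the conditional expectation is zero. For $y\ge0$, Lemma B.1 shows that it equals
$$\mathbb E\big[(W-y+1)\mathbf 1\{y-1<W\le y\}\big]=\int_{y-1}^yT(v)\,dv-T(y)=(c-1)\,T(y).$$
Averaging over $W'$ proves (ii).

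*Proof of (iii) and of $\zeta>0$.* Let $p_n=\mathbb P(b-1<H_n\le b)$, and let $n_0$ be the first $n\ge0$ with $H_n>b-1$. Since the steps are smaller than one, $H_{n_0}\le b$. Thus $\sum_np_n\ge1$, and Wald's identity gives $\mathbb En_0=2\,\mathbb EH_{n_0}\le2b$.

The event $H_{n_0+l}\le b$ requires the $l$ steps after $n_0$ to sum to less than one. This has probability $1/l!$, independently of $n_0$. Consequently,
$$\sum_n(n+1)p_n\le\sum_{l\ge0}\frac{\mathbb En_0+l+1}{l!}\le2e\,(b+1).$$

Put $\lambda=1/c$. The sum of two independent copies of $G$ equals $n$ with probability $(n+1)(1-\lambda)^2\lambda^n$. Therefore,
$$\zeta=(1-\lambda)^2\sum_n\lambda^np_n>0,\qquad \mathbb P(\mathcal E)=(1-\lambda)^2\sum_n(n+1)\lambda^np_n .$$
Under weights proportional to $p_n$, the increasing sequence $n+1$ and the decreasing sequence $\lambda^n$ have nonpositive covariance. It follows that
$$\frac{\mathbb P(\mathcal E)}{\zeta}\le\frac{\sum_n(n+1)p_n}{\sum_np_n}\le2e\,(b+1)\le6(b+1).\qquad∎$$
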